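# Optimal storage capacity for sparse sequences under imbalanced spike-timing-dependent plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-timing-dependent plasticity (STDP) is usually thought to store sequences best when potentiation and depression are precisely balanced. We determine how long a random sequence additive STDP can store in a fully connected network of binary neurons, when the training protocol and the individual thresholds are chosen optimally. Retrieval must be exact, and errors in up to a fixed fraction of the neurons must be halved at each step. Each synapse has an independent frozen imbalance, known to the designer of the protocol, and each depression event has a Gaussian fluctuation of variance $\delta^2$. We prove that, in the thermodynamic limit followed by the limit of small firing rate $f$, the storage capacity is $(D+o(1))/(2f|\ln f|)$. The constant $D$ is an explicit functional of the distribution of the frozen imbalance and does not depend on $\delta$. Precise balance gives $D=1/2$. A frozen Gaussian imbalance with mean zero does better: $D$ tends to $3/4$, the supremum over all distributions, as its variance tends to zero. If the imbalance has the same strict sign at all synapses, the capacity is zero at every firing rate.

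## I. INTRODUCTION

A synapse undergoes long-term potentiation (LTP) when a presynaptic spike shortly precedes a postsynaptic one, and long-term depression (LTD) when the order is reversed [1,2]. This spike-timing-dependent plasticity (STDP) is a natural mechanism for learning sequences. Its effect depends strongly on the ratio of LTD to LTP [3–5].

Matsumoto and Okada studied this dependence by statistical neurodynamics, for a sequence that is presented once. They found that a nonzero mean imbalance destroys retrieval in the thermodynamic limit. Fluctuations with mean zero and variance $\delta^2$ only lower the storage capacity, as $1/\delta^2$ for large $\delta$ [6,7]. They concluded that balance is needed on average, though not precisely. Their analysis leaves open which of these limitations belong to the synapses and which to the single presentation.

For unconstrained synapses, the best possible performance is described by Gardner's theory. At small firing rate $f$ it gives the capacity $1/(2f|\ln f|)$ [8], and mean-field calculations show that Hebbian rules approach such bounds [9,10]. This theory and its rigorous versions [11,12] treat one neuron at a time. That reduction fails for STDP, because a pair of spikes that potentiates $J_{ij}$ also depresses $J_{ji}$. Constraints linking reciprocal synapses have been studied for fixed points, by replicas in strongly diluted networks [13] and approximately in fully connected ones [14]. We know of no published capacity formula for the matrices that STDP can produce.

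In this paper we prove such a formula in the sparse limit, for exact retrieval with error correction and for an arbitrary distribution of independent frozen imbalances. Under an optimal protocol, fluctuations between events cost nothing. No protocol can overcome an imbalance of one strict sign. Precise balance attains only half of Gardner's value, and a frozen imbalance of both signs can raise this fraction arbitrarily close to three quarters.

## II. MODEL

The network has $N$ neurons with states in $\{0,1\}$ and no self-connections. One synchronous update maps $x$ to $\mathcal T x$, where
$$(\mathcal T x)_i=\mathbb 1\Big\{\sum_{j}J_{ij}x_j\ge\theta_i\Big\}.\tag{1}$$
As in Gardner's problem, each neuron has an adjustable threshold.

There are $p=\lfloor\alpha N\rfloor$ memory patterns $\xi^\mu$, indexed modulo $p$. Their elements are independent and equal $1$ with probability $f$. Let $d$ be the Hamming distance. We say that $J$ **retrieves with radius** $\gamma>0$ if, for some thresholds,
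$$d(\mathcal Tx,\xi^{\mu+1})\le\tfrac12\,d(x,\xi^\mu)\quad\text{for all $\mu$ and all $x$ with } d(x,\xi^\mu)\le\gamma N.\tag{2}$$
The sequence is then an exact limit cycle, reached in $O(\ln N)$ steps from every cue within distance $\gamma N$. This property is unchanged when $J$ is multiplied by a positive number.

A **protocol** is any finite sequence of states $y(1),y(2),\dots\in\{0,1\}^N$ imposed on the network. It produces the weights
$$J_{ij}=\sum_s\Big\{y_i(s+1)y_j(s)-(1+\epsilon_{ij}+\epsilon_{ij}^s)\,y_i(s)y_j(s+1)\Big\},\qquad i\ne j.\tag{3}$$
The frozen imbalances $\epsilon_{ij}$ are independent copies of an arbitrary real random variable $\epsilon$. The fluctuations $\epsilon^s_{ij}$ have distribution $\mathcal N(0,\delta^2)$. All these variables and the patterns are independent. The protocol may depend on the patterns and on the $\epsilon_{ij}$, but not on the fluctuations. The rule of Ref. [6] is, up to scale, the protocol $\xi^1,\dots,\xi^p,\xi^1$ with constant $\epsilon$.

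A protocol **succeeds** with radius $\gamma$ if $J$ retrieves with radius $\gamma$ with probability at least $2/3$ over the fluctuations. A loading rate $\alpha$ is attainable if, for some $\gamma>0$, a successful protocol exists with high probability, that is, with probability tending to one as $N\to\infty$. The **storage capacity** $\alpha_C$ is the supremum of the attainable loading rates, or zero if there are none.

## III. THEORY

We first describe the matrices that a protocol can produce. Put $\lambda_{ij}=1+\epsilon_{ij}$ and $P_{ij}=\sum_sy_i(s+1)y_j(s)$. The mean of Eq. (3) over the fluctuations is $\bar J_{ij}=P_{ij}-\lambda_{ij}P_{ji}$. Hence $(\bar J_{ij},\bar J_{ji})$ lies in the planar cone
$$K_{ij}=\{a(1,-\lambda_{ji})+b(-\lambda_{ij},1):a,b\ge0\}.\tag{4}$$
At precise balance this cone is the line of antisymmetric pairs. A generic small imbalance opens it to almost a half-plane.

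We treat general cones. Let $K$ be a random closed convex cone in $\mathbb R^2$ with the same distribution as its image $K^{\top}$ under exchange of the coordinates. Let $K_{ij}$, $i<j$, be independent copies of $K$, independent of the patterns. Put $K_{ji}=K_{ij}^\top$ and
$$\mathcal K=\{J:\ J_{ii}=0,\ (J_{ij},J_{ji})\in K_{ij}\text{ for all }i\ne j\}.$$
Let $\Pi_K$ be the Euclidean projection on $K$, let $g=(g_1,g_2)$ be a standard Gaussian vector independent of $K$, and let $\mathbf 1=(1,1)$. Define
$$D(t)=\tfrac12\,\mathrm E\,|\Pi_K(g+t\mathbf 1)|^2,\qquad D=\inf_{t\in\mathbb R}D(t).\tag{5}$$
The function $D(t)$ is convex, and $2D(0)$ is the mean statistical dimension of $K$ [15].

We use the notation
$$\sigma^2=f(1-f),\quad \ell=|\ln f|,\quad X_{i\mu}=\frac{\xi_i^\mu-f}{\sigma},\quad G_{ij}=\frac1{\sqrt p}\sum_\mu X_{i,\mu+1}X_{j\mu}.$$
The rows of $X$ are $X_i$ and its columns are $X^\mu$. We call $\mu$ *positive* for neuron $i$ if $\xi_i^{\mu+1}=1$, and *negative* otherwise. A matrix $J$ with rows $J_i$ is **admissible** if

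1. every row separates: $\langle J_i,X^\mu\rangle>\langle J_i,X^\nu\rangle$ whenever $\mu$ is positive and $\nu$ is negative for $i$;
2. all but at most $N^{4/5}$ rows satisfy $|\sum_jJ_{ij}|\le N^{2/5}|J_i|$.

The second condition is a balance of excitation and inhibition. A related requirement for robustness to noise was found by Rubin, Abbott and Sompolinsky [16].

**Lemma 1.** *Fix $f,\alpha,\gamma$ and $\delta$. With high probability, every matrix that retrieves with radius $\gamma$ is admissible, and so is the mean matrix $\bar J$ of every protocol that succeeds with radius $\gamma$.*

**Theorem 1.** *Fix the distribution of $K$ and a number $c>0$.*

*(a) Suppose that $c<D$ and that $K$ is not almost surely contained in the line $x_1=x_2$. For all sufficiently small $f$ and $\alpha=c/(2f\ell)$, there is $\gamma>0$ such that, with high probability, some $J\in\mathcal K$ and all matrices sufficiently close to it retrieve with radius $\gamma$.*

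*(b) Suppose that $c>D$. For all sufficiently small $f$ and every $\alpha\ge c/(2f\ell)$, with high probability $\mathcal K$ contains no admissible matrix.*

*(c) Suppose that $x_1+x_2>0$ on $K\setminus\{0\}$ almost surely, or that $x_1+x_2<0$ there almost surely. Then for every $f\in(0,1)$ and $\alpha>0$, with high probability $\mathcal K$ contains no admissible matrix.*

Both (a) and (b) use the matrix obtained by shifting the covariance rule $G$ by $t$ and projecting it on $\mathcal K$. The minimization over $t$ enforces the balance of excitation and inhibition. Above the capacity, the residual of the projection certifies that no solution exists. Below the capacity, the projection makes few errors, and we remove all of them without leaving $\mathcal K$. For $K=\mathbb R^2$ we have $D=1$, which is Gardner's value.

Appendix A collects the probabilistic tools. Lemma 1 and parts (b) and (c) are proved in Appendix B, and part (a) in Appendix C.

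## IV. RESULTS

From now on $K$ is the cone (4), generated by $(1,-\lambda')$ and $(-\lambda,1)$, where $\lambda,\lambda'$ are independent copies of $1+\epsilon$.

**Theorem 2.** *For every distribution of $\epsilon$ and every $\delta\ge0$,*
$$\lim_{f\to0}\,2f|\ln f|\,\alpha_C=D.\tag{6}$$
*If $\epsilon>0$ almost surely, or $\epsilon<0$ almost surely, then $\alpha_C=0$ for every $f\in(0,1)$.*

*Proof.* Every protocol has $\bar J\in\mathcal K$, so Lemma 1 and Theorem 1(b) give the upper bound in Eq. (6). The coordinates of the point in Eq. (4) sum to $-a\epsilon_{ji}-b\epsilon_{ij}$. Thus Lemma 1 and Theorem 1(c) give the last assertion.

For the lower bound, let $0<c<D$. The cone lies almost surely in the line $x_1=x_2$ only if $\lambda\equiv-1$, and then $D=0$. So Theorem 1(a) provides a matrix $J^*\in\mathcal K$. Write $J^*_{ij}=P^*_{ij}-\lambda_{ij}P^*_{ji}$ with $P^*\ge0$.

For each ordered pair $(i,j)$, repeat the following three states $\lfloor nP^*_{ij}\rfloor$ times: only $j$ fires, only $i$ fires, no neuron fires. At fixed $N$, the matrix $J/n$ converges in probability to $J^*$ as $n\to\infty$. The protocol therefore succeeds for large $n$. ∎

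Next we evaluate the constant.

**Theorem 3.**

*(a) Precise balance, $\epsilon\equiv0$, gives $D=1/2$.*

*(b) $D>0$ if and only if $\mathrm{Prob}[\epsilon\ge0]>0$ and $\mathrm{Prob}[\epsilon\le0]>0$.*

*(c) Every distribution gives $D<3/4$. If $\epsilon\sim\mathcal N(0,\delta_0^2)$, then $D\to3/4$ as $\delta_0\downarrow0$.*

*(d) If $\lambda>0$ and $\ln\lambda$ has a continuous distribution symmetric about zero, then*
$$D=\frac34-\frac1{2\pi}\,\mathrm E\Big|\arctan\lambda+\arctan\lambda'-\frac\pi2\Big|>\frac58.\tag{7}$$

*Proof.* Integration in polar coordinates shows that $\mathrm E_g|\Pi_Kg|^2$ equals $1$ for a line and $\frac12+\frac\phi\pi$ for a wedge of angle $\phi$. Two vectors generate a line or a wedge with $0\le\phi<\pi$. Hence $D\le D(0)<3/4$. At precise balance $K$ is the line orthogonal to $\mathbf 1$, so $D(t)\equiv1/2$. This proves (a).

If $\epsilon$ takes both strict signs, then $D(t)$ is positive and tends to infinity as $t\to\pm\infty$, so $D>0$. If $\epsilon$ has an atom at zero, then $D\ge\frac12\mathrm E|\Pi_{K\cap\mathbf 1^\perp}g|^2>0$. In the remaining cases $D=0$ by Theorem 2. This proves (b).

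For (c), write $\lambda=1+\delta_0z$ and $\lambda'=1+\delta_0z'$. As $\delta_0\downarrow0$, the cone converges almost surely to the half-plane $\{(z+z')(x_1+x_2)\le0\}$. The two orientations are equally likely, so $D(t)\to\frac34+\frac12t^2$. By convexity the infima converge too.

For (d), the cone $-K$ has the form (4) with parameters $1/\lambda'$ and $1/\lambda$. It therefore has the same distribution as $K$. Thus $D(t)$ is even and $D=D(0)$.

Put $U=\arctan\lambda-\pi/4$ and $U'=\arctan\lambda'-\pi/4$. Almost surely $K$ is a wedge of angle $\pi-|U+U'|$, which gives the equality in Eq. (7). Since $U$ and $U'$ are independent and symmetric, $\mathrm E|U+U'|=\mathrm E\max(|U|,|U'|)<\pi/4$. ∎

## V. DISCUSSION

We have determined the optimal capacity of the rule (3) for sparse sequences. The three kinds of imbalance act differently.

Fluctuations between events can be averaged out by repetition, so the $1/\delta^2$ law of Ref. [6] is a cost of presenting the sequence only once.

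An imbalance of one strict sign prevents excitation and inhibition from cancelling, under every protocol. This extends the instability found in Refs. [6,7]. However, the mean imbalance need not vanish: at small $f$, it is enough that both signs occur.

Precise balance forces $J$ to be antisymmetric and so wastes half of the degrees of freedom. Frozen heterogeneity recovers up to half of that loss. By Eq. (7), a lognormal ratio of LTD to LTP with median one beats precise balance in the sparse limit, however broad its distribution.

The protocols are supervised and use the values of the frozen imbalances. They may be long, especially when these imbalances are small. In Theorem 3(c), the limit $\delta_0\downarrow0$ is taken after $N\to\infty$ and $f\to0$. The upper bounds concern the criterion (2), in a network without additional global inhibition. The exact capacity at fixed $f$ remains open, except when it vanishes by Theorem 2.

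## APPENDIX A: PROBABILISTIC TOOLS

We write "w.o.p." when the failure probability decays faster than every power of $N$. The symbols $O$ and $o$ refer to $N\to\infty$ and may depend on $f$ and $\alpha$. Constants $C$ may depend on $c$ and the distribution of $K$, but not on $f$, $\alpha$, $N$ or the stage $k$ of Appendix C. For matrices, $\|\cdot\|$ is the operator norm.

We use the inequalities of Hoeffding, Bernstein and Efron–Stein, and symmetrization and contraction, as given in Ref. [17]. W.o.p., $\|X\|\le2(\sqrt N+\sqrt p)$ [17,18], $|G_{ij}|\le\ln N$ for $i\ne j$, and each neuron fires in $n_i=(1+o(1))fp$ patterns.

Given $X_i$, the pair $(G_{ij},G_{ji})$ is a sum of $p$ independent centered vectors of size $O(N^{-1/2})$. Its covariance differs from the identity by $O(N^{-1/2})$ in every $L^r$. For $h$ with three bounded derivatives, Lindeberg's replacement therefore gives
$$\big\|\mathrm E[h(G_{ij},G_{ji})\mid X_i]-\mathrm Eh(g)\big\|_r=O(N^{-1/2}).\tag{A1}$$
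The same holds given $X_j$.

Let the $\omega_j$ be independent. For a family of functions $h=(h_j)$ and constants $c_h$, put $S=\sup_h\{c_h+\sum_jh_j(\omega_j)\}$ and $\Theta=\sup_h\sum_jh_j(\omega_j)^2$. Then
$$\|(S-\mathrm ES)_+\|_n\le C\sqrt{n\|\Theta\|_{n/2}},\qquad n\ge2.\tag{A2}$$
Indeed, Theorem 15.5 of Ref. [17] gives this bound with $V^+=\sum_j\mathrm E'(S-S_j')_+^2$ in place of $\Theta$, where $S_j'$ has $\omega_j$ resampled. Evaluating at a maximizing $h$ gives $V^+\le2\Theta+2\mathrm E\Theta$.

Let $\Phi$ be a vector-valued function of independent coordinates $\omega=(\omega_s)$. For each $s$, let $\omega^{(s)}$ differ from $\omega$ at most in coordinate $s$. Let $\mathcal D$ be the matrix with columns $\Phi(\omega^{(s)})-\Phi(\omega)$. We call $\Phi$ **$L$-regular** if $\|\mathcal D\|\le L$ for all such choices.

Regularity constants add under sums and are multiplied by at most the operator norm under linear maps. Concatenating $L$-regular functions of disjoint sets of coordinates gives an $L$-regular function.

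**Lemma 2.** *Let $\Phi$ be $L$-regular.*

*(i) If $h$ is convex and $1$-Lipschitz, then $\mathrm{Prob}[h(\Phi)>\mathrm Eh(\Phi)+u]\le e^{-u^2/2L^2}$ for $u>0$.*

*(ii) Split $\Phi$ into blocks $\Phi_\nu$ of one or two components. If $|\nabla\varphi_\nu|\le1$ and $\nabla\varphi_\nu$ is $b$-Lipschitz, then $(\varphi_\nu(\Phi_\nu))_\nu$ is $(L+bL^2)$-regular.*

*(iii) Suppose also that the blocks are scalar, that $\varphi_\nu$ and $\varphi_\nu'$ vanish on an interval $I$, and that $\mathrm{Prob}[\Phi_\nu\notin I]\le\eta$ for all $\nu$. Then the covariance of $(\varphi_\nu(\Phi_\nu))_\nu$ has norm at most $\eta(L+bL^2)^2$.*

*Proof.* (i) A subgradient of $h$ shows that $\sum_s[h(\Phi(\omega))-h(\Phi(\omega^{(s)}))]_+^2\le L^2$. This implies the tail bound by Theorem 6.7 of Ref. [17].

(ii) The new differences are $\nabla\varphi_\nu\cdot\mathcal D_{\nu s}+R_{\nu s}$, with $|R_{\nu s}|\le\frac b2|\mathcal D_{\nu s}|^2$. All absolute row and column sums of $R$ are at most $bL^2$, so $\|R\|\le bL^2$.

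(iii) Obtain $\omega^{(s)}$ by resampling, and pair the differences with a unit vector $v$. The linear terms have expected sum of squares at most $\eta L^2$. By Cauchy–Schwarz,
$$\sum_s\Big(\sum_\nu v_\nu R_{\nu s}\Big)^2\le\frac{b^2L^2}4\sum_{\nu,s}v_\nu^2\mathcal D_{\nu s}^2\big(\mathbb 1\{\Phi_\nu(\omega)\notin I\}+\mathbb 1\{\Phi_\nu(\omega^{(s)})\notin I\}\big).$$
Since $\omega$ and $\omega^{(s)}$ are exchangeable, the expectation is at most $\eta b^2L^4/2$. The Efron–Stein inequality finishes the proof. ∎

Let $\|S\|_\gamma$ be the maximum of $u^{\top}Sv$ over unit vectors with at most $\gamma N$ nonzero entries each.

**Lemma 3.** *Let the matrix $S$ have independent, centered, $L$-regular rows.*

*(i) If both dimensions are at most $N$ and $\gamma\in(0,1]$ is fixed, then w.o.p. $\|S\|_\gamma\le CL\sqrt{N\gamma\ln(e/\gamma)}$.*

*(ii) If both dimensions are at most $p$ and the row covariances have norm at most $\eta L^2$, with $N^{-1/2}\le\eta\le1$, then w.o.p. $\|S\|\le CL\eta^{1/5}\sqrt p$.*

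*Proof.* (i) Each $u^\top Sv$ is centered and $L$-regular. Apply Lemma 2(i) on nets with $\exp(CN\gamma\ln(e/\gamma))$ points.

(ii) Put $s=\lceil\sqrt\eta\,p\rceil$. Split a unit vector $u$ into its $s$ largest entries $u'$ and the rest $u''$. For fixed $u'$, the norm $|S^\top u'|$ has mean at most $L\sqrt{\eta p}$. Lemma 2(i) on a net with $(Cp/s)^s$ points gives, w.o.p.,
$$\sup_{u'}|S^\top u'|\le CL\big(\sqrt{\eta p}+\sqrt{s\ln(Cp/s)}\big)\le CL\eta^{1/5}\sqrt p.$$
Next, $|S^\top u''|\le s^{-1/2}\sup_{|v|=1}\sum_i|\langle S_i,v\rangle|$. By symmetrization and contraction, the right side has mean at most $CL\sqrt\eta\,p/\sqrt s\le CL\eta^{1/4}\sqrt p$. It is a convex $\eta^{-1/4}$-Lipschitz function of the entries of $S$, so Lemma 2(i) applies again. ∎

## APPENDIX B: DERIVATION OF THE UPPER BOUNDS

We first show that error correction forces small row sums. For Theorem 1(b), we then find a large region inside the convex hull of the negative patterns of each neuron. This gives one linear inequality per row, and their sum contradicts $J\in\mathcal K$. Approximate dual certificates are also corrected to exact ones in Ref. [19], for linear associative memories.

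Each use of Eq. (A2) in this appendix has $\Theta\le2\|X\|^2+O(N)$. The supremum concerned therefore exceeds its mean by at most $o(N)$, w.o.p. Also, for a unit vector $w$, the variable $\langle w,X^\mu\rangle$ has variance $1$ and fourth moment at most $\sigma^{-2}$. Hölder's inequality gives
$$\mathrm E|\langle w,X^\mu\rangle|\ge\sigma.\tag{B1}$$

### 1. Proof of Lemma 1

Let $J$ retrieve with radius $\gamma$. Equation (2) with $x=\xi^\mu$ shows that its rows separate. Rescale each row and its threshold so that $|J_i|=1$.

Since $\|X\|^2=O(N)$, there is $M_0=O(1)$ such that $|\langle J_i,X^\mu\rangle|\le M_0$ for at least half of the positive $\mu$ and half of the negative $\mu$. For these $\mu$, the input to neuron $i$ is within $2\sigma M_0$ of $\theta_i$.

Choose $\mu$ uniformly, and set each element of $\xi^\mu$ to $1$ independently with probability $\rho=N^{-1/4}$. The change in the input to neuron $i$ has variance at most $\rho$ and mean
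$$\rho\Big[(1-f)\sum_jJ_{ij}-\sigma\langle J_i,X^\mu\rangle\Big].$$
If $|\sum_jJ_{ij}|>N^{1/3}$, the neuron thus errs with probability at least $\sigma^2/4$. On the other hand, Eq. (2) and Markov's inequality bound the expected number of errors by $\rho N/2+\rho N/\gamma$. So there are only $O(N^{3/4})$ such rows, and $J$ is admissible.

Now consider a successful protocol. Write $J=\bar J+Z$, where $Z$ has independent centered Gaussian entries. For $\mu$ positive and $\nu$ negative for $i$, the Gaussian variable $\langle J_i,X^\mu-X^\nu\rangle$ is positive with probability at least $2/3$. Its mean is therefore positive and at least $0.4$ times its standard deviation. In particular, the rows of $\bar J$ separate.

Square the last inequality and average over $\mu$ and $\nu$. W.o.p. the average of $(X_{j\mu}-X_{j\nu})^2$ is at least $1$ for all $j\ne i$. With $\|X\|^2=O(N)$, this yields $\mathrm E|Z_i|^2=O(|\bar J_i|^2)$.

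Hence there is a realization of $Z$ for which $J$ retrieves and both $|Z_i|$ and $|\sum_jZ_{ij}|$ are at most $|\bar J_i|\ln N$ for all $i$. The bound just proved for the row sums of $J$ then shows that $\bar J$ is admissible. ∎

### 2. Proof of Theorem 1(b)

The case $K\equiv\{0\}$ is trivial. Otherwise choose $t$ with $0<D(t)<c$, and put
$$(V_{ij},V_{ji})=\Pi_{K_{ij}}(G_{ij}+t,\,G_{ji}+t).$$
The residual of a projection on a cone lies in the polar cone. So for every $J\in\mathcal K$ and every set $I$ of neurons,
$$\sum_{i,j\in I}J_{ij}(G_{ij}+t-V_{ij})\le0.\tag{B2}$$

Fix $i$, and index vectors by $j\ne i$. Given $X_i$, the $V_{ij}$ are independent and subgaussian. The central limit theorem and Bernstein's inequality give $|V_i|^2=(D(t)+o(1))N$ w.o.p.

Let $\mathcal Q=\{\mu:\xi_i^{\mu+1}=\xi_i^{\mu-1}=0\}$, which w.o.p. has $n\ge p/2$ elements. Put
$$z_j=\frac f{\sigma\sqrt p}\sum_\mu X_{j\mu},\qquad V'_{ij}=\Pi_{K_{ij}}(G_{ij}+z_j+t,\,G_{ji}+z_j+t)_1.$$
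The numbers $G_{ij}+z_j$ and $G_{ji}+z_j$ equal $(\sigma\sqrt p)^{-1}\sum_\mu\xi_i^{\mu\pm1}X_{j\mu}$. Thus, given $X_i$, the vector $V_i'$ is independent of the columns indexed by $\mathcal Q$.

With $a_i=\sigma\sqrt p/n_i$, the centroid of the positive columns is
$$a_i(G_i+z)=a_i(G_i-V_i)+v+e,\qquad v=a_iV_i',\quad e=a_i(V_i-V_i'+z).\tag{B3}$$
We have $|V_{ij}-V'_{ij}|\le\sqrt2|z_j|$ and, w.o.p., $|z|=(1+o(1))f\sqrt N/\sigma$. So for small $f$, w.o.p.,
$$|e|\le3/\sqrt\alpha,\qquad |v|\le r_0:=\sqrt{2\ell D(t)/c}+1.$$
Moreover, $|v|$ stays bounded away from zero as $N\to\infty$. All entries of $e$ and of $u=v/|v|$ are $O(N^{-1/2}\ln N)$.

We bound $\mathcal M(w)=\max_{\mu\in\mathcal Q}\langle w,X^\mu\rangle$ from below, uniformly over unit vectors $w$, in two steps.

*Step 1: all directions.* Let $w^\flat$ be $w$ with its $\lfloor\sqrt N\rfloor$ largest entries in absolute value set to zero. Then $\|w-w^\flat\|_1\le N^{1/4}$ and $\|w^\flat\|_\infty\le N^{-1/4}$. Equation (B1), Jensen's inequality and the central limit theorem give
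$$\mathrm E\langle w,X^\mu\rangle_+\ge\max\big\{\sigma/2,\ |w^\flat|/\sqrt{2\pi}-o(1)\big\}.$$
Consider the average of $\langle w,X^\mu\rangle_+$ over $\mathcal Q$. By symmetrization and contraction, its largest deviation from its mean, over all $w$ with $|w^\flat|\le s$, has expectation at most $Cs/\sqrt\alpha+o(1)$. Apply Eq. (A2) for $s=1/N,2/N,\dots,1$. Since $\alpha$ is large for small $f$, w.o.p.
$$\mathcal M(w)\ge|w^\flat|/10+\sigma/5\quad\text{for all unit }w.\tag{B4}$$

*Step 2: the direction $u$.* Since $D(t)<c$, we can fix $\eta\in(0,1)$ so that $r=(1+\eta)r_0+1$ satisfies $(r+1)^2\le2(1-\eta)\ell$ for small $f$. Take a smooth $\phi$ with $\mathbb 1_{[r+1,\infty)}\le\phi\le\mathbb 1_{[r,\infty)}$, and put $\pi_0=\mathrm E\phi(g_1)$. Then $\alpha\pi_0\ge f^{-\eta/2}$ for small $f$.

Condition on $X_i$ and $v$, and give column $\mu\in\mathcal Q$ the weight $\phi_\mu=\phi(\langle u,X^\mu\rangle)$. The average weight is $\pi_0+o(1)$ w.o.p. Taylor expansion in $X_{j\mu}$ gives
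$$\mathrm E[\phi_\mu X_{j\mu}]=u_j\,\mathrm E\phi'(\langle u,X^\mu\rangle)+O(u_j^2).$$
Here $\mathrm E\phi'(\langle u,X^\mu\rangle)$ tends to $\mathrm E[g_1\phi(g_1)]\ge r\pi_0$.

The average of $\phi_\mu X^\mu$ differs from its mean by a vector of mean square norm at most $(1+o(1))\pi_0N/n$. Apply Eq. (A2) to the norm of this vector and Hoeffding's inequality to its entries. It follows that, w.o.p., the weighted centroid is $r'u+e'$, where
$$r'\ge(1+\eta)|v|,\qquad |e'|\le2/\sqrt{\alpha\pi_0},\qquad \|e'\|_\infty\le N^{-1/3}.$$

If $\langle w,v\rangle\ge0$, combine $\mathcal M(w)\ge\langle w,r'u+e'\rangle$ and Eq. (B4) with weights $1/(1+\eta)$ and $\eta/(1+\eta)$. Otherwise use Eq. (B4) alone. In both cases,
$$\mathcal M(w)\ge\langle w,v\rangle-|\langle w,e'\rangle|+\tfrac\eta2\big(|w^\flat|/10+\sigma/5\big).$$
Also $|\langle w,e\rangle|+|\langle w,e'\rangle|\le(|e|+|e'|)|w^\flat|+o(1)$, and $|e|+|e'|\le\eta/20$ for small $f$. Therefore
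$$\mathcal M(w)\ge\langle w,v+e\rangle+\eta\sigma/20.$$

A separating unit vector $w$ takes a value above $\mathcal M(w)$ on the centroid (B3). Hence there is $c_1>0$, independent of $N$, such that w.o.p. all separating rows satisfy
$$\langle J_i,G_i-V_i\rangle\ge c_1\sqrt N\,|J_i|.$$
Suppose that $J\in\mathcal K$ is admissible, and let $I$ be the set of rows obeying the row-sum bound. For $i\in I$, Cauchy–Schwarz on the at most $N^{4/5}$ omitted indices gives
$$\sum_{j\in I}J_{ij}(G_{ij}+t-V_{ij})\ge\big(c_1\sqrt N-O(N^{2/5}\ln N)\big)|J_i|>0.$$
This contradicts Eq. (B2). ∎

### 3. Proof of Theorem 1(c)

If a unit vector $w$ with $w_i=0$ separates for neuron $i$, then for some $|\theta|\le M_0$,
$$\frac1p\sum_\mu\big[(1-2\xi_i^{\mu+1})(\langle w,X^\mu\rangle-\theta)\big]_+=0.$$
For fixed $w$ and $\theta$ the terms are independent. By Eq. (B1), their mean is at least $\sigma^2\mathrm E|\langle w,X^\mu\rangle-\theta|\ge\sigma^3/2$.

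If $\|w\|_1\le2\sqrt{\eta N}$, then $\|w\|_{4/3}\le2(\eta N)^{1/4}$. Symmetrization, contraction, Hölder's inequality and Eq. (A2) bound the deviation of the average, uniformly over such $w$ and $\theta$, by $C\eta^{1/4}/\sqrt\alpha+o(1)$. So for a small fixed $\eta$, w.o.p. every separating row satisfies $\|J_i\|_1>2\sqrt{\eta N}|J_i|$.

Assume that $x_1+x_2>0$ on $K\setminus\{0\}$; the other sign is symmetric. Choose $c_0>0$ so that $x_1+x_2\ge c_0(|x_1|+|x_2|)$ on $K$ with probability at least $1-\eta$. W.o.p., each row has at most $2\eta N$ cones for which this fails. For an admissible $J\in\mathcal K$ and $I$ as above,
$$2N^{2/5}\sum_{i\in I}|J_i|\ge\sum_{i,j\in I}J_{ij}\ge c_0\sum_{i\in I}\big(\|J_i\|_1-\sqrt{3\eta N}|J_i|\big)\ge c_0(2-\sqrt3)\sqrt{\eta N}\sum_{i\in I}|J_i|.$$
This is impossible for large $N$. ∎

## APPENDIX C: CONSTRUCTION OF THE SYNAPTIC WEIGHTS

We prove Theorem 1(a), beginning with a sketch. The neurons are divided into a large fixed number of cells. Synapses between cells follow a nonlinear Hebbian rule, whose signal and noise are computed as in Refs. [10,20]. Each cell is then halved repeatedly, and the synapses between its halves correct the remaining errors.

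Correction in stages was introduced by Kim and Roche for a single perceptron [21]. Here each correction also acts on the reciprocal synapse, and the target outputs of one neuron are inputs of the others. The purpose of the halving is that the neurons in a cell remain independent, given everything outside it.

Throughout, $\alpha=c/(2f\ell)$ and $f$ is small. In particular $1\le\alpha\le1/f$.

### 1. The nonlinear rule

**Lemma 4.** *There is a function $\psi(x,y;K)$, bounded together with its first four derivatives uniformly in $K$, such that $(\psi(x,y;K),\psi(y,x;K^\top))\in K$ and, at $(x,y)=g$,*
$$\mathrm E\psi=0,\qquad \mathrm E[g_1\psi]=1,\qquad b:=\mathrm E[g_2\psi]<1,\qquad c\,\mathrm E\psi^2<1.$$

*Proof.* Suppose first that each strict sign of $x_1+x_2$ occurs on $K$ with positive probability. Then $D(t)$ has a minimizer $t$. Put $\psi_0=\Pi_K(\cdot+t\mathbf 1)_1$. Since $D'(t)=2\mathrm E\psi_0$, this function has mean zero.

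Otherwise, say, $x_1+x_2\le0$ on $K$ almost surely. Put $K_0=K\cap\mathbf 1^\perp$. The formula $|\Pi_Kx|=\max\{\langle x,u\rangle:u\in K,|u|\le1\}$ shows that $|\Pi_K(g+t\mathbf 1)|$ decreases to $|\Pi_{K_0}g|$ as $t\to\infty$. Take $\psi_0=\Pi_{K_0}(\cdot)_1$. Its mean is zero, because the two coordinates of the projection have equal means and sum zero.

In both cases write $\Pi$ for the projection used. The identity $|\Pi x|^2=\langle\Pi x,x\rangle$ gives $\mathrm E\psi_0^2=\mathrm E[g_1\psi_0]=D$. Moreover,
$$\mathrm E[(g_1-g_2)\psi_0]=\tfrac12\mathrm E[(g_1-g_2)(\Pi_1-\Pi_2)]>0.$$
Indeed, $\Pi_1-\Pi_2$ is the derivative along $(1,-1)$ of the nonnegative convex function $\frac12|\Pi|^2$. The expectation is thus nonnegative, and it vanishes only if this function is almost surely constant in that direction. The cone would then lie in the line $x_1=x_2$. This is excluded by hypothesis in the first case, and by $D>0$ in the second.

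Multiplication by a radial cutoff and convolution with a radial mollifier preserve membership in the cone, and approximate $\psi_0$ in $L^2$. In the second case the mean remains zero. In the first case we restore it by adding a small nonnegative multiple of $\Pi_K(\mathbf 1)_1$ or $\Pi_K(-\mathbf 1)_1$, whose means have opposite signs. Finally we normalize so that $\mathrm E[g_1\psi]=1$. ∎

Choose a bounded $h$ with $\mathrm E[h(g_1)\psi]=1$. For $|W|,|W'|\le4M$, define
$$\Psi_M(W,W';K)=\mathrm E_g\big[\psi(g;K)\big(8\|h\|_\infty M+Wh(g_1)+W'h(g_2)\big)\big].$$
The weight multiplying $\psi$ is nonnegative, so $(\Psi_M(W,W';K),\Psi_M(W',W;K^\top))\in K$. Also,
$$\Psi_M=\zeta_0M+\zeta_1W+\zeta_2W',\qquad \mathrm E\zeta_0=0,\quad\mathrm E\zeta_1=1,\quad b':=\mathrm E\zeta_2,\tag{C1}$$
where the $\zeta$'s are bounded functions of $K$.

### 2. The stages

Fix $n_0\ge2$ such that $c'=c\,\mathrm E\psi^2/(1-1/n_0)<1$. Fix $\tau$ and $\kappa>0$ with
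$$\max(b,\sqrt{c'})+4\kappa\le\tau\le1-4\kappa.$$
Put $a=\kappa^2/2$, $Q=10^4/a$ and $q=40Q^2$. For $k\ge1$, define
$$\eta_1=f^a,\quad\eta_{k+1}=\eta_k^Q,\qquad L_1=f^{-2},\quad L_{k+1}=(L_k/\eta_k)^6,\qquad M_k=\eta_k^{1/8},$$
$$T_k=\eta_k^{-1/1000},\qquad\kappa_k=2^{-k}\kappa,\qquad R_1=2+|b|,\quad R_{k+1}=R_k+\kappa_k.$$
For any constant $C$, we have $C2^k\le T_k$ for all $k$ once $f$ is small. For $k\ge2$, induction gives $L_k\le\eta_k^{-1/500}$ and $1/f\le T_k$.

Let $k_*$ be the first $k$ with $\eta_k\le N^{-1/Q^2}$. For $k\le k_*$ and large $N$, we have $\eta_k\ge N^{-1/Q}$ and $2^k\le\ln N$.

The only cell of level $0$ is the whole network. It is divided into $n_0$ cells of level $1$. Each cell of level $k\ge1$ is divided into two cells of level $k+1$. All divisions are as equal as possible.

Stage $k$ sets $J_{ij}=w_{ij}/\sqrt{m_k}$ for the pairs that share a cell of level $k$ but not of level $k+1$. Here $m_0=N(1-1/n_0)$ and $m_k=N/(n_02^k)$ for $k\ge1$, so each neuron acquires $m_k+O(1)$ inputs. Weights not set by stage $k_*$ are zero.

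At stage $0$ we take
$$w_{ij}=\beta\,\psi(G_{ij},G_{ji};K_{ij}),\qquad\beta=\sigma\sqrt{p/m_0}.$$
For $i$ in a cell $A$ of level $k\ge1$, put
$$H^k_{i\mu}=\sum_{j\notin A}J_{ij}X_{j\mu},\qquad Y^k_{i\mu}=H^k_{i\mu}-\tau-(R_1+2\kappa)(2\xi_i^{\mu+1}-1).$$
If $|Y^k_{i\mu}|\le R_k$, then $H^k_{i\mu}$ lies on the correct side of $\tau$, at distance at least $\kappa$.

Let $\mathcal F_A$ be generated by the $X_j$ and $K_{jl}$ with $j,l\notin A$. Call $\omega_i^k=(X_i,(K_{il})_{l\notin A})$ the *private data* of $i$. The construction maintains the following property:

> $Y_i^k$ is a function of $\omega^k_i$. This function is determined by $\mathcal F_A$ and is the same for all $i\in A$.

The private data of the neurons in $A$ are independent and identically distributed, given $\mathcal F_A$. We write $\mathrm E_i$ for the average over the private data of $i$.

Define $\varphi_k$ and $\chi_k$ by $\varphi_k(0)=\chi_k(0)=0$ and
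$$\varphi_k'(y)=-\min\{1,(|y|-R_k)_+/\kappa_k\},\qquad\chi_k'(u)=\min\{1,(2-|u|/M_k)_+\}.$$
Then $|\varphi_k(y)|\le(|y|-R_k)_+$ and $|y+\varphi_k(y)|\le R_k+\kappa_k/2$. Also $|\chi_k|\le2M_k$, and $\chi_k(u)=u$ for $|u|\le M_k$. At stage $k\ge1$ we take
$$\Lambda_i=\varphi_k(Y_i^k)-\mathrm E_i\varphi_k(Y_i^k),\qquad U_{ij}=\langle\Lambda_i,X_j\rangle/\sqrt{m_k},$$
$$W_{ij}=\chi_k(U_{ij})-\mathrm E_{X_j}\chi_k(U_{ij}),\qquad w_{ij}=\Psi_{M_k}(W_{ij},W_{ji};K_{ij}).$$
Given $\mathcal F_A$, the weight $w_{ij}$ depends only on $\omega^k_i$, $\omega^k_j$ and $K_{ij}$. The property above therefore passes to the next level. By construction $J\in\mathcal K$.

Put $\Delta^k_\mu=(|Y^k_{i\mu}|-R_k)_+$. We call a cell of level $k\ge1$ **good** if

- (G1) $\mathrm E_i[(1+(\Delta^k_\mu)^2)\mathbb 1\{\Delta^k_\mu>0\}]\le f\eta_k$ for every $\mu$;
- (G2) $Y_i^k$ is $L_k$-regular in the bits $\xi_i^\mu$ and the cones $K_{il}$;
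- (G3) changing one bit $\xi_i^\mu$ changes $Y_i^k$ by a vector of squared norm at most $f^{-1}\eta_k^{-1/2}$.

For $k\ge2$, (G3) follows from (G2). We shall prove that w.o.p. all cells are good.

### 3. Conditional moments

Consider stage $k\ge0$ in a cell $A$, and condition on $\mathcal F_A$. Let $A'\subset A$ be a cell of the next level, let $B=A\setminus A'$, and let $i\in A'$. Write $m=m_k$ and $w=(w_{ij})_{j\in B}$. The stage adds $(|B|/m)d_\mu+F_\mu$ to $H_{i\mu}$, where
$$d_\mu=\sqrt m\,\mathrm E[w_{ij}X_{j\mu}\mid\omega_i^k],\qquad F_\mu=\frac1{\sqrt m}\sum_{j\in B}\big(w_{ij}X_{j\mu}-\mathrm E[w_{ij}X_{j\mu}\mid\omega^k_i]\big).$$
From here on, $\mathrm E_i$ and the norm $\|\cdot\|_{r,i}$ refer to $\omega_i^{k+1}$, with the data $(\omega^k_j)_{j\in B}$ held fixed.

**Lemma 5.** *Suppose that w.o.p. $w$ is $N^{1/10}$-regular in $\omega_i^{k+1}$ and $|\mathrm E_iw|\le N^{1/10}$. For fixed $r\ge2$ and any event $\mathcal E$ determined by $X_i$, w.o.p.*
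$$\|F_\mu\mathbb 1_{\mathcal E}\|_{r,i}\le\|F_\mu\mathbb 1_{\mathcal E}\|_r+N^{-1/4}.$$

*Proof.* By duality, the left side is a supremum of the form in Eq. (A2), in the independent variables $\omega^k_j$, $j\in B$. It has
$$\Theta\le(\sigma^2m)^{-1}\sup_{|v|=1}\|\langle v,w\rangle\|_{r,i}^2.$$
This is always $O(1)$, and by Lemma 2(i) it is w.o.p. at most $N^{-0.7}$. Apply Eq. (A2) with arbitrarily large $n$, and bound the mean by Jensen's inequality. ∎

### 4. The cells of level 1 are good

W.o.p., $\|X_B\|\le4\sqrt p$ and all columns of $X_B$ have norm at most $2\sqrt N$. The array $(G_{ij},G_{ji})_{j\in B}$ is then $C/\sigma$-regular.

Changing $K_{ij}$ changes only $w_{ij}$, by at most $C$. With Lemma 2(ii), this shows that $w$ is $C/\sigma^2$-regular. Since $H_i^1=X_B^\top w/\sqrt m$, the vector $Y^1_i$ is $Cf^{-3/2}$-regular. Changing one bit moves $w$ by at most $C$ and $Y_i^1$ by at most $C\sqrt\alpha$. This proves (G2) and (G3).

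By Eq. (A1), the independent entries of $\mathrm E_iw$ are $O(N^{-1/2})$ in every $L^r$. Thus Lemma 5 applies. Chebyshev's inequality also gives $|\mathrm E_iw|=O(1)$ with high probability.

Taylor expansion in $X_{j\mu}$, Eq. (A1) and Gaussian integration by parts give, in every $L^r$,
$$d_\mu=(\xi_i^{\mu+1}-f)+b(\xi_i^{\mu-1}-f)+o(1).$$
Given $X_i$, the term $F_\mu$ is a normalized sum of bounded independent variables. Its variance is $\beta^2\mathrm E\psi^2+o(1)\le c'/(2\ell)+o(1)$, with the error again small in every $L^r$. Its moments therefore converge to Gaussian moments.

Put $Z=H^1_{i\mu}-(\xi_i^{\mu+1}-f)-b(\xi_i^{\mu-1}-f)$, and let $\mathcal E$ specify the two bits $(\xi_i^{\mu+1},\xi_i^{\mu-1})$. For fixed even $r$, we have $(r-1)!!\le\sqrt2(r/e)^{r/2}$. Lemma 5 thus gives, w.o.p. for all $\mu$,
$$\mathrm E_i[Z^r\mid\mathcal E]\le2\Big(\frac{rc'}{2e\ell}\Big)^{r/2}.$$
For $u=\kappa$ and $u=\sqrt{c'}+\kappa$, take the largest even $r\le2\ell u^2/c'$. Markov's inequality yields
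$$\mathrm E_i[(1+Z^2)\mathbb 1\{|Z|>u\}\mid\mathcal E]\le Cf^{u^2/c'}.$$
There are three cases.

- For the bits $(0,0)$, we have $\Delta^1_\mu\le|Z|$, and $\Delta^1_\mu>0$ requires $|Z|>\sqrt{c'}+\kappa$.
- The bits $(1,0)$ and $(0,1)$ each have probability at most $f$. For them $\Delta^1_\mu\le|Z|$, and $\Delta^1_\mu>0$ requires $|Z|>\kappa$.
- The bits $(1,1)$ have probability $f^2$, and for them $\Delta^1_\mu\le C+|Z|$.

The left side of (G1) is therefore at most $Cf^{1+\kappa^2}\le f\eta_1$.

### 5. The halves of a good cell are good

Let $A$ be a good cell of level $k\le k_*$. We drop the index $k$ from $\eta,L,M,T,\varphi,\chi$. All estimates below are uniform in $k$ and in the good realization of $\mathcal F_A$. Note that $p/m\le T/f$.

By Lemma 2, $\Lambda_i$ is $L'$-regular with $L'=TL^2\le N^{1/100}$, and its covariance has norm at most $\eta L'^2$. By (G1),
$$\mathrm E\Lambda_{i\mu}^2\le f\eta,\qquad\mathrm E|\varphi(Y^k_{i\mu})|\le f\eta.\tag{C2}$$

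*Norms.* Lemma 3(ii) gives $\|\Lambda_{A'}\|,\|\Lambda_B\|\le CL'\eta^{1/5}\sqrt p$ w.o.p. Given $\Lambda_{A'}$, each column $(U_{ij})_{i\in A'}$ is then regular in the bits of $X_j$, with constant
$$\frac{\|\Lambda_{A'}\|}{\sigma\sqrt m}\le T^2L^2\eta^{1/5}/f.$$
For $k\ge2$ this is at most $M/2$. By Lemma 2(ii), the columns of $W_{A'B}$ are independent, centered and $\rho_k$-regular, where $\rho_1=O(1)$ and $\rho_k=M_k$ for $k\ge2$.

By Eq. (C1), the block $(w_{ij})_{i\in A',j\in B}$ is $W_{A'B}+b'W_{BA'}^\top$ plus a remainder. Given the private data of level $k$, the remainder has independent centered entries bounded by $CM$. Lemma 3(i) therefore gives, w.o.p.,
$$\|J_{A'B}\|_\gamma\le C2^{k/2}(\rho_k+M_k)\sqrt{\gamma\ln(e/\gamma)}.\tag{C3}$$

The same lemma gives $\|W_{A'B}\|=O(\sqrt N)$ w.o.p., and this norm is always $O(N)$. The vector $\mathrm E_iw$ is the conditional mean of the average row of $W_{A'B}$, given the data of $B$. Hence $|\mathrm E_iw|\le N^{1/10}$ w.o.p.

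*Regularity.* W.o.p., both $(U_{ij})_{j\in B}$ and $(U_{ji})_{j\in B}$ are $T^2L^2/f$-regular in $\omega_i^k$. After $\chi$ is applied, they are $2T^4L^5/M$-regular, because $L\ge f^{-2}$.

The centering term in $W_{ji}$ does not depend on $\omega^k_i$. The centering term in $(W_{ij})_j$ is the average of $(\chi(U_{ij}))_j$ over $X_B$. It obeys the same bound up to a constant, since $\mathrm E\|X_B\|^2\le Cp$. Changing $K_{ij}$ changes only $w_{ij}$, by at most $CM$.

Thus $w$ is $L^5/\eta$-regular, and Lemma 5 applies. Also, $Y_i^{k+1}=Y_i^k+X_B^\top w/\sqrt m$ is $L_{k+1}$-regular. This proves (G2) for $A'$.

*Mean correction.* If $\chi$ were the identity, we would have exactly
$$d_\mu=\Lambda_{i\mu}+b'\langle\Gamma^\mu,X_i\rangle,\qquad\Gamma^\mu=\mathrm E[\Lambda_jX_{j\mu}].\tag{C4}$$
The first term is the intended correction. The second is the effect of the other neurons' corrections, transmitted through the reciprocal synapses.

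Let $Y^+$ and $Y^-$ be $Y_j^k$ with $\xi_j^\mu$ set to $1$ and to $0$. Then $\Gamma^\mu_\nu=\sigma\mathrm E[\varphi(Y^+_\nu)-\varphi(Y^-_\nu)]$. By (G1), this difference is nonzero with probability at most
$$\frac{f\eta}f+\frac{f\eta}{1-f}=\frac{f\eta}{\sigma^2}.$$
Cauchy–Schwarz and (G3) give
$$|\Gamma^\mu|^2\le f\eta\,\mathrm E|Y^+-Y^-|^2\le\eta^{1/2}.$$
Equation (C2) gives $|\Gamma_\nu^\mu X_{i\nu}|\le f\eta/\sigma^2\le2\eta$. By Bernstein's inequality, $\|\langle\Gamma^\mu,X_i\rangle\|_q\le C\eta^{1/4}$.

*Effect of the cutoff $\chi$.* By Lemma 2(i), outside an event of probability $e^{-N^{1/10}}$, we have $|\Lambda_i|\le2\sqrt{f\eta p}$ and $\|\Lambda_i\|_\infty\le N^{1/8}$. Given such a $\Lambda_i$, the sum $U_{ij}$ has variance at most $4T\eta$ and summands at most $N^{-1/3}$. Bernstein's inequality gives
$$\mathrm{Prob}[|U_{ij}|>M]\le\exp(-\eta^{-1/2}).$$

Put $\tilde\chi(u)=\chi(u)-u$. Let $U$ be $U_{ij}$ or $U_{ji}$, and let a prime denote resampling of $\xi_j^\mu$. Since $U'$ is independent of $X_{j\mu}$ given $\omega_i^k$,
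$$\sqrt m\,\big|\mathrm E[\tilde\chi(U)X_{j\mu}\mid\omega^k_i]\big|\le\sigma^{-1}\mathrm E\big[\sqrt m\,|U-U'|\,\mathbb 1\{\max(|U|,|U'|)>M\}\mid\omega^k_i\big].$$
The quantity $\sqrt m(U-U')$ equals $\Lambda_{i\mu}(X_{j\mu}-X'_{j\mu})$ or $\langle\Lambda_j-\Lambda_j',X_i\rangle$. Both have $L^{2q}$ norm at most $CL'/\sigma$. By Hölder's inequality, the right side has $L^q$ norm at most
$$CL'\sigma^{-2}\exp(-\eta^{-1/2}/2q)\le\eta,$$
because $L'\sigma^{-2}$ is bounded by a fixed power of $1/\eta$.

The centering term in $W_{ij}$ contributes nothing to $d_\mu$. The one in $W_{ji}$ contributes an average of the error just bounded. So Eq. (C4) holds up to an error of $L^q$ norm at most $C\eta$.

*Remaining errors.* Since $|w_{ij}|\le CM$, Bernstein's inequality gives $\|F_\mu\|_q\le CM$. By Lemma 5, w.o.p. $\|F_\mu\|_{q,i}\le CM$ for all $\mu$. Combining these estimates with Eq. (C2) and $|B|/m=1+O(1/m)$, we obtain
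$$Y^{k+1}_{i\mu}=Y^k_{i\mu}+\varphi(Y^k_{i\mu})+Z_\mu,\qquad\|Z_\mu\|_{q,i}\le CM.$$
It follows that $\Delta_\mu^{k+1}\le(|Z_\mu|-\kappa_k/2)_+$. Hence
$$\mathrm E_i\big[(1+(\Delta^{k+1}_\mu)^2)\mathbb 1\{\Delta^{k+1}_\mu>0\}\big]\le2(2CM/\kappa_k)^q\le\eta^{q/10}\le f\eta^{3Q^2}.\tag{C5}$$
This implies (G1) for $A'$. There are $O(\ln N)$ cells in total, so w.o.p. all of them are good.

### 6. Retrieval

At $k=k_*$, the right side of Eq. (C5) is at most $N^{-3}$. A union bound over $i$ and $\mu$ shows that, with high probability, no error remains. With $\theta_i=\sigma\tau+f\sum_jJ_{ij}$, every input $\sum_jJ_{ij}\xi_j^\mu$ then lies on the correct side of $\theta_i$, at distance at least $\sigma\kappa$.

It remains to obtain the basin of attraction. We use a bound that is uniform over error sets, in the spirit of Refs. [22,23].

For each of the $n_0$ blocks of stage $0$, apply Lemma 3(i) to the rows $w-\mathrm E_iw$. The mean adds at most $\sqrt{\gamma N/m_0}\,|\mathrm E_iw|=O(\sqrt\gamma)$ to the restricted norm.

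The blocks of any later stage have disjoint rows and disjoint columns, so Eq. (C3) bounds the whole stage. These bounds are summable in $k$. With high probability, therefore,
$$\|J\|_\gamma\le C_f\sqrt{\gamma\ln(e/\gamma)},$$
where $C_f$ does not depend on $N$ or $\gamma$. Choose $\gamma$ so that the right side is at most $\sigma\kappa/4$.

Every matrix sufficiently close to $J$ has margins at least $\sigma\kappa/2$ and restricted norm at most $\sigma\kappa/3$. In particular, it maps each pattern exactly to the next. Suppose that a cue with $n$ errors, $1\le n\le\gamma N$, produced at least $n'=\lfloor n/2\rfloor+1$ errors. Then
$$\frac{\sigma\kappa}2\sqrt{n'}\le\frac{\sigma\kappa}3\sqrt n,$$
which gives $n'\le4n/9$, a contradiction. Thus Eq. (2) holds, and Theorem 1(a) is proved. ∎
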